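# Safe Bandit Experiments in Few Batches: Iterated Logarithms and a 4/3 Tail Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-inflated Thompson Sampling has worst-case regret $O(\sqrt{KT\ln K\ln T})$ and an exponential regret tail without knowing the noise level, but it updates after every pull. We ask how far the logarithms and the updates can be reduced together, for a known horizon and gaps of at most one. For every number of batches $M$, we give a policy with an explicit regret rate and an exponential tail under sub-exponential noise of unknown scale. A Gaussian lower bound, valid for data-dependent batch lengths, matches this rate up to an arbitrarily small power of $\ln K$. It matches up to an absolute constant when $T\ge K(1\vee\ln K)^{2^M}$. As a consequence, for $T\ge 3K(1\vee\ln K)$, regret $O(\sqrt{KT})$ takes

$$\log_2\ln(T/K)+\log_2\ln\ln K+\log_2\ln\ln\ln K+\cdots$$

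batches, up to an additive $O(\log^*K\cdot\ln(2\log^*K))$, with or without the tail guarantee. Finally, for fixed $K$ and $M\ge3$, the best tail of an $M$-batch policy whose expected regret has the optimal order $B$ is $\exp(-\Theta(\min\{(x/B)^{4/3},\,xB/T\}))$, for $CB\le x\le cT$. For long horizons we also find its dependence on $K$, outside a short range of $x$.

## 1 Introduction

A bandit policy with small expected regret can still fail badly on a non-negligible fraction of runs [5, 14]. Zhu and Simchi-Levi [16] address this with a variance-inflated Thompson Sampling policy, TS-VI. It is *efficient*, with worst-case expected regret $O(\sqrt{KT\ln K\ln T})$. It is *safe*, in that the regret exceeds a large $x$ with probability $\exp(-\Omega(x/\sqrt{KT}))$. It is *robust*, in that unknown sub-exponential noise parameters affect only the constants. They leave open whether the logarithms can be removed.

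TS-VI needs each reward before its next decision, whereas many experiments allow only a few interim analyses. This restriction bears on both guarantees. Standard batched policies pay logarithmic factors to avoid discarding the best arm, and a policy misled by one batch has few chances to recover. We therefore ask:

*How efficient and how safe can a policy be with $M$ batches, and how many batches does it take to remove the logarithms?*

### 1.1 Our contributions

Throughout, the horizon is known and the gaps are at most one. Upper bounds allow sub-exponential noise, and lower bounds use standard Gaussian noise. Write $\lambda=1\vee\ln K$.

**Minimax regret with safety.** We construct a safe and robust $M$-batch policy whose regret rate involves iterated logarithms of $K$ and no logarithm of $T$ (Theorem 1). For each $\eta>0$, no policy improves its worst-case expected regret by more than a factor $O_\eta(\lambda^\eta)$. When $T\ge K\lambda^{2^M}$, the factor is an absolute constant (Theorem 2).

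**The cost of the last logarithm.** Let $T\ge3K\lambda$. About $\log_2\ln(T/K)$ batches give regret $O(\sqrt{KT\ln K})$. Removing $\sqrt{\ln K}$ takes $(1+o(1))\log_2\ln\ln K$ further batches as $K\to\infty$ (Corollary 1).

**A 4/3 tail law.** Let $M\ge3$ and $T\ge K\lambda^{2^M}$. Among rate-optimal policies, the best tail exponent grows first like $x^{4/3}$ and then like $x$ (Theorems 3 and 4). Our exponents match up to constants except near the transition, where they differ by a factor $O(\lambda^{1/4})$.

### 1.2 Other Related Work

**Safety in bandit algorithms.** Simchi-Levi, Zheng and Zhu [14, 15] obtain light tails with confidence radii inversely proportional to the number of pulls, an idea we use in Algorithm 2. In [15] they remove the factor $\ln T$. They also show that, for fixed $K$, sequential policies with expected regret $B=T^\alpha$ have optimal tail exponent $xB/T$. For bounded rewards and sequential play, a tail bound without extra logarithms appears in [2]. Instance-dependent tails have been studied recently in [7, 12].

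**Batched bandits.** That $O(\ln\ln T)$ updates give near-optimal regret goes back to [3]. The rate $T^{1/(2-2^{1-M})}$ and the corresponding batch lengths are due to Perchet et al. [13] for two arms and Gao et al. [6] for $K$ arms. The latter allow gaps up to $\sqrt K$, which changes the power of $K$. These upper bounds lose logarithmic factors, as does the recent work [11] on Lipschitz bandits. The lower bound in [6] loses a factor $M^2$ when batch lengths depend on the data. We follow its strategy of examining a batch that ends too late, but avoid this loss. Batched Thompson Sampling with $O(K\ln T)$ batches is studied in [9].

**Pure exploration in rounds.** Iterated logarithms govern the sample complexity of finding a good arm in few rounds [1, 8]. Our tournament is a version of their aggressive elimination, which descends from median elimination [4]. Controlling regret requires a sequence of such searches at increasing accuracy, with the batches divided among them. To our knowledge, the resulting rate, its lower bound and the 4/3 law are new.

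We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The constants $c,C>0$ may change from line to line. They are absolute unless stated otherwise.

## 2 Model and Setup

There are $K\ge2$ arms and $T\ge K$ periods. Arm $k$ has i.i.d. rewards with mean $\mu_k$, independent of the other arms. Its noise $\epsilon$ satisfies $\mathbb Ee^{s\epsilon}\le e^{s^2\sigma^2/2}$ for $|s|<1/\nu$. Put $\bar\sigma=1\vee\sigma\vee\nu$, $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$. As in [16], $\Gamma$ is the set of mean vectors with all $\Delta_k\le1$.

An *$M$-batch policy* chooses all the pulls of batch $j$, including their number, from a random seed and the rewards of earlier batches. Batch $j$ ends at time $t_j$, where $0=t_0\le\dots\le t_M=T$. Let $\mathcal F_j$ be generated by the seed and the first $j$ batches. The pulls of batch $j+1$ are thus $\mathcal F_j$-measurable.

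### 2.1 Evaluation metric

The regret is $R=\sum_{t\le T}\Delta_{a_t}$, where $a_t$ is the arm pulled at time $t$. We study $\sup_{\mu\in\Gamma}\mathbb E[R]$ and $\sup_{\mu\in\Gamma}\mathbb P(R\ge x)$.

Define $\lambda_0=K$ and $\lambda_i=1\vee\ln\lambda_{i-1}$, so that $\lambda_1=\lambda$. Let $L=\log^*K$ be the first $i$ with $\lambda_i=1$. Since $\lambda_{i-1}\ge e\lambda_i$ for $1\le i<L$,

$$\sum_{i=1}^L\lambda_i^{-s}\le C_s\qquad\text{for every }s>0.\tag{1}$$

A *schedule* is a possibly empty sequence $(i_1,\dots,i_m)$ in $\{1,\dots,L\}$ with sum at most $M-1$. Here $i_j$ is the number of batches given to the $j$th search, counted from the end of the experiment. For $0\le\eta<1$, let

$$B_M^{(\eta)}=K\min_{\text{schedules}}\Big(\frac TK\prod_{j=1}^m\lambda_{i_j}^{(1-\eta)2^{-j}}\Big)^{1/(2-2^{-m})},\qquad B_M=B_M^{(0)}.\tag{2}$$

The schedule of $M-1$ ones gives

$$B_M\le\bar B:=(K\lambda)^{1-\gamma}T^\gamma,\qquad\gamma=\frac1{2-2^{1-M}}.$$

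### 2.2 Two batched policies

Neither policy uses $(\sigma,\nu)$. Both stop after $T$ pulls, and each sample mean uses one batch only. To *clip* a number to an interval is to take the nearest point of that interval.

For the first policy, take a schedule attaining $B_M$. By rearrangement, assume $i_1\ge\dots\ge i_m$. Put $b_j=2^{-j}B_M/K$ and $g_j=\lambda_{i_j}/b_j$, which increases with $j$. Delete the entries with $g_j>1$, and let $m$ be the number left. Set $\varepsilon_{m+1}=1$ and $\varepsilon_j=\sqrt{g_j\varepsilon_{j+1}}$. Downward induction, together with (2) and $\prod_j2^{j2^{-j}}\le4$, gives

$$g_j\le\varepsilon_j\le\varepsilon_{j+1},\qquad\varepsilon_1=\prod_{j\le m}g_j^{2^{-j}}\le4B_M/T.\tag{3}$$

**Algorithm 1 (Batched tournaments).** Start with any incumbent arm $\hat a$ and gap estimates $d_k=1$. For phases $j=m,\dots,1$, set $S=[K]$ and $n=b_j/\varepsilon_{j+1}$, and do the following.

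1. Run rounds $l=i_j,\dots,1$, one batch each.
   - In the opening round $l=i_j$, pull each arm $k$ exactly $\lceil b_j/d_k\rceil$ times. In later rounds, pull each arm of $S$ exactly $\lceil n\lambda_l^2\rceil$ times.
   - Among arms of $S$ whose sample mean is at least that of $\hat a$, keep the best $s_l=\lceil K/\lambda_{l-1}^3\rceil$, or all if there are fewer. These arms and $\hat a$ form the new $S$.
2. Replace $\hat a$ by the arm with the largest sample mean $v$ in round $1$.
3. Set $d_k$ to $v-y_k$ clipped to $[\varepsilon_j,1]$, where $y_k$ is the sample mean from the opening round. Then reset $d_{\hat a}=\varepsilon_j$.

Pull $\hat a$ throughout the final batch.

To fix the batch lengths in advance, we pad rounds with pulls of $\hat a$ whose rewards are ignored. An opening round is padded to length $K\lceil n\rceil$, and a later round to $(s_{l+1}+1)\lceil n\lambda_l^2\rceil\le CKn/\lambda_l$. By (1), a phase has length at most $CKn$.

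For the second policy, assume $T\ge K\lambda$ and put

$$\bar b=\bar B/K,\qquad n_j=\lambda(\bar b/\lambda)^{2-2^{1-j}},\qquad\beta=\bar b/24.$$

Then $n_0=\lambda$, $n_{j+1}=\bar b\sqrt{n_j/\lambda}$ and $n_M=T/K$.

**Algorithm 2 (Elimination with z-score discounting).** Start with $S=[K]$ and $Z_k=1$. For $j=1,\dots,M-1$:

1. Put $N_k=n_j/Z_k$. Pull each $k\in S$ exactly $\lceil N_k\rceil$ times, obtaining a sample mean $y_k$.
2. Set $Z_k$ to $\max_{k'\in S}(y_{k'}-y_k)\sqrt{(N_k\wedge N_{k'})/\lambda}$, clipped to $[1,\sqrt{n_j/\lambda}]$.
3. Remove from $S$ every $k$ with $y_k+\beta/N_k<\max_{k'\in S}(y_{k'}-\beta/N_{k'})$.

In batch $M$, pull the arm with the largest sample mean in batch $M-1$.

## 3 Minimax regret with safety

### 3.1 Main results

**Theorem 1 (Safe batched regret).** *Let $T\ge K\ge2$ and $M\ge1$. Algorithm 1 uses at most $M$ batches, of lengths fixed in advance. For every $x\ge C\bar\sigma^2B_M$,*

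$$\sup_{\mu\in\Gamma}\mathbb P(R\ge x)\le\exp\Big(-\frac{x}{C\bar\sigma^2B_M}\Big).$$

*The same bound holds with $T\Delta_{\hat a}$ in place of $R$, where $\hat a$ is the incumbent in period $T$.*

**Theorem 2 (Lower bound).** *Let the noise be standard Gaussian. Every $M$-batch policy satisfies the following.*

*(i) For every $\eta\in(0,1)$, $\sup_{\mu\in\Gamma}\mathbb E[R]\ge c_\eta B_M^{(\eta)}$, where $c_\eta>0$ depends only on $\eta$.*

*(ii) If $T\ge K\lambda^{2^M}$, then $\sup_{\mu\in\Gamma}\mathbb E[R]\ge c\bar B$.*

For Theorem 1, a union bound over arms or phases would bring back a logarithm. We instead propagate moments of the errors in the $d_k$. Every arm re-enters every phase, and an old error affects the next phase only through its square root. The constants therefore stay bounded.

For Theorem 2, we plant one good arm among identical arms. Lemma 3 shows that it stays hidden if the preceding batches are short relative to $\lambda_1,\lambda_2,\dots$, counted backwards. While it is hidden, a long batch is expensive. Lemma 4 iterates this argument. By bounding the whole distribution of each $t_j$, it avoids any loss in $M$. All proofs are in Appendix A.

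### 3.2 Implications

**Efficiency.** Integrating the tail gives $\mathbb E[R]\le C\bar\sigma^2B_M$. Since $B_M\le\lambda^{\eta/2}B_M^{(\eta)}$, the two theorems match up to an arbitrarily small power of $\ln K$. When $T\ge K\lambda^{2^M}$, the Gaussian minimax regret is $\Theta((K\lambda)^{1-\gamma}T^\gamma)$, with absolute constants.

For $T\ge3K$, taking $M=\lceil\log_2\ln(T/K)\rceil+1$ gives $\bar B=O(\sqrt{KT\ln K})$. Removing the remaining logarithm costs more batches.

**Corollary 1 (Number of batches).** *Let $T\ge3K\lambda$ and*

$$M_*=\log_2\ln(T/K)+\sum_{i=2}^L\log_2\lambda_i.$$

*If $M\ge M_*+L\log_2L+2$, then $B_M\le13\sqrt{KT}$. Conversely, an $M$-batch policy with $\sup_{\mu\in\Gamma}\mathbb E[R]\le\alpha\sqrt{KT}$ under standard Gaussian noise has $M\ge M_*-C_\alpha L$.*

**Safety.** With this many batches, Theorem 1 gives the cumulative-regret and best-arm tails of TS-VI [16, Theorems 1 and 2], with no logarithms in the thresholds. The converse in Corollary 1 assumes only a bound on the expectation. Safety therefore needs no extra batches, up to the stated additive error.

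**Robustness.** Not knowing the noise level costs the factor $\bar\sigma^2$. This is the same factor as for TS-VI with tuning parameter $\sigma_0=1$.

## 4 The optimal regret tail

Theorem 1 need not give the best tail when $M$ is small. In this section we assume

$$M\ge3,\qquad T\ge K\lambda^{2^M}.\tag{4}$$

Define

$$r=\frac{\bar B}{\sqrt{KT\lambda}},\qquad\psi(x)=\lambda\Big(\frac x{\bar B}\Big)^{4/3}\wedge\frac{x\bar B}{KT}.$$

The two terms of $\psi$ agree at $x=r^6\bar B$. Direct calculation, using (4) for the inequality, gives

$$r=(\bar b/\lambda)^{2^{-M}}\ge\sqrt\lambda,\qquad n_{M-h}=(\bar b^2/\lambda)\,r^{-2^{h+1}}.\tag{5}$$

### 4.1 Main results

**Theorem 3 (Tail upper bound).** *Assume (4). Use Algorithm 2 if $r\ge2$, and Algorithm 1 otherwise. There is a $C$ depending only on $\bar\sigma$ such that, for all $x\ge C\bar B$,*

$$\sup_{\mu\in\Gamma}\mathbb P(R\ge x)\le\exp(-\psi(x)/C).$$

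**Theorem 4 (Tail lower bound).** *Assume (4) and standard Gaussian noise. Suppose an $M$-batch policy has $\sup_{\mu\in\Gamma}\mathbb E[R]\le\alpha\bar B$, where $\alpha\ge1$. For $\bar B\le x\le T/(2+4\alpha)$,*

$$\sup_{\mu\in\Gamma}\mathbb P(R\ge x)\ge\exp\Big(-C_\alpha\frac{x\bar B}{KT}\Big).\tag{6}$$

*If also $x\le\lambda^{-3/4}r^6\bar B$, then*

$$\sup_{\mu\in\Gamma}\mathbb P(R\ge x)\ge\exp\big(-C_\alpha\lambda(x/\bar B)^{4/3}\big).\tag{7}$$

Inequality (6) is the known trade-off for sequential policies (see [10, Chapter 17] and [15]), included for completeness. The new obstruction is (7). Suppose noise makes an ordinary arm look best until the end of batch $M-2$. An efficient policy must then sample the other arms sparingly in batch $M-1$. Even if that batch exposes the mistake, the policy has no further batch in which to learn.

Algorithm 2 prevents this effect from compounding over earlier batches. It reduces an arm's sample size according to a z-score, and a spurious z-score does not grow when the preceding sample was small.

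### 4.2 Implications

**Efficiency.** The policy in Theorem 3 has expected regret $O(\bar B)$, which is optimal by Theorem 2. It therefore belongs to the class covered by Theorem 4.

**Safety.** For $C\bar B\le x\le cT$, the optimal exponent is $\Theta(\psi(x))$, except possibly when $x/(r^6\bar B)\in(\lambda^{-3/4},1)$. There our exponents differ by a factor $O(\lambda^{1/4})$, so there is no gap for fixed $K$. For example, with fixed $K$ and three batches, the optimal expected regret has order $T^{4/7}$. The best accompanying tail is $\exp(-\Theta((x/T^{4/7})^{4/3}))$ over this whole range of $x$.

**Robustness.** Unknown sub-exponential parameters again change only the constants.

## 5 Conclusion

For a known horizon, the regret and best-arm guarantees of TS-VI can be obtained without logarithms in about $M_*$ batches, and about that many are necessary when $T\ge3K\lambda$. Three questions remain.

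**The remaining factors.** We have not removed $\eta$ from Theorem 2 for short horizons, or closed the transition range in Theorem 4 for growing $K$.

**Unknown horizons.** Unlike TS-VI, our policies use $T$.

**Mean estimation.** We have not studied batched analogues of the estimation guarantee in [16].

## A Proof of Results

We begin with two standard facts. The first follows from Bernstein's inequality for sub-exponential variables [16, Lemma 3]. We apply it conditionally on earlier batches.

**Lemma 1.** *Let $\xi$ be the error of a sample mean of a fixed number, at least $N$, of rewards. For $y>0$,*

$$\mathbb P(|\xi|\ge y)\le2\exp\big(-N(y^2\wedge y)/(2\bar\sigma^2)\big).$$

*Consequently, $U=N(\xi^2\wedge|\xi|)$ satisfies $\|U\|_q\le C\bar\sigma^2q$ for $q\ge1$, and $|\xi|\le\sqrt{U/N}+U/N$.*

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ be laws of a run of the same policy, with conditionally Gaussian rewards of unit variance. Suppose the conditional means in period $t$ differ by a predictable amount $f_t$. If $E\in\mathcal F_j$ and $\sum_{t\le t_j}f_t^2\le v$ on $E$, then $\mathbb P(E)^2\le e^v\,\mathbb P'(E)$.*

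**Proof of Lemma 2.** Let $\Lambda=d\mathbb P/d\mathbb P'$ on $\mathcal F_j$. The variable $\Lambda^2\exp(-\sum_{t\le t_j}f_t^2)$ is the likelihood ratio for the doubled shifts, so it has $\mathbb P'$-mean one. Apply Cauchy–Schwarz. □

**Proof of Theorem 1.** Fix phase $j$ and write $i=i_j$. Write $X\preceq u$ if $\|X\|_q\le u(1\vee q/\lambda_i)$ for all $q\ge1$. It suffices to check this for $q\ge\lambda_i$. Since $\lambda_{i_j}$ does not increase over time, such a bound remains valid in later phases. Define

$$X_k=(d_k-2\Delta_k)_+\vee(\Delta_k-2d_k)_+.$$

We show by induction that, for $A=C_0^2\bar\sigma^2$ with a large absolute $C_0$, each phase starts with

$$X_k\preceq A\varepsilon_{j+1}\ \text{ for all }k,\qquad\Delta_{\hat a}\preceq A\varepsilon_{j+1}.\tag{8}$$

Initially all these variables are at most one, so (8) holds. We will use

$$1/b_j\le\varepsilon_j/\lambda_i,\qquad1/n=\varepsilon_{j+1}/b_j=\varepsilon_j^2/\lambda_i.\tag{9}$$

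*Step 1: errors within a round.* Let $\xi_k$ be the error of arm $k$'s sample mean. In the opening round, put $h_k=(|\xi_k|-\Delta_k/2)_+$. Since $d_k\le1\wedge(2\Delta_k+X_k)$ and $\sqrt{2U_k\Delta_k/b_j}\le\Delta_k/2+U_k/b_j$, Lemma 1 gives

$$h_k\le2U_k/b_j+\sqrt{U_kX_k/b_j}.$$

By Cauchy–Schwarz, (8) and (9), we have $h_k\preceq C\bar\sigma\sqrt A\,\varepsilon_j$. The same holds for the random arm $\hat a$, because $d_{\hat a}=\varepsilon_{j+1}$ can be used in place of $X_k$.

In a later round $l$, put $h_k=|\xi_k|$ for $k\in S$ and $h_k=0$ otherwise. For $q\ge\lambda_i$, (9) gives $(q\vee\lambda_l)/(n\lambda_l^2)\le\varepsilon_j^2q/(\lambda_i\lambda_l)$. Hence

$$\|h_k\|_{q\vee\lambda_l}\le C\bar\sigma^2\varepsilon_j\,(q/\lambda_i)\,\lambda_l^{-1/2}.$$

This also holds for any arm chosen on the basis of earlier batches.

For each round $l$, let $k^\circ$ be a best arm of $S$ at its start. Define

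$$\bar h=\Big(\frac1{s_l}\sum_kh_k^{\lambda_l}\Big)^{1/\lambda_l},\qquad Y_l=h_{k^\circ}+h_{\hat a}+\bar h.$$

Since $K/s_l\le\lambda_{l-1}^3\le e^{3\lambda_l}$, Minkowski's inequality gives $\|\bar h\|_p\le e^3\max_k\|h_k\|_p$ for $p\ge\lambda_l$. Summing over rounds with (1),

$$Y:=\sum_lY_l\preceq C\bar\sigma\sqrt A\,\varepsilon_j.\tag{10}$$

*Step 2: the next incumbent and gap estimates.* If arm $k$ has a sample mean at least that of $k'$, then

$$\Delta_k\le3\Delta_{k'}+2(h_k+h_{k'}).\tag{11}$$

After the opening round, the factor $3$ can be replaced by $1$. In the opening round, $\Delta_{k^\circ}=0$.

If $k^\circ$ is discarded, then either $\hat a$ or $s_l$ retained arms have sample means at least as large as its own. In the second case, one of these arms has $h_k\le\bar h$. The smallest gap in $S$ therefore rises by at most $2Y_l$ in round $l$.

In round $1$ we have $s_1=1$, so $h_k\le\bar h$ for every $k$. Thus the new incumbent has gap at most $2Y$, and $|v-\mu_*|\le4Y$.

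With $h_k$ from the opening round, it follows that

$$|v-y_k-\Delta_k|\le\Delta_k/2+h_k+4Y.$$

After clipping, the new $X_k$ is at most $\varepsilon_j+2h_k+8Y$. This also holds for the new incumbent after its estimate is reset. By (10), the new $X_k$ and $\Delta_{\hat a}$ are $\preceq C\bar\sigma\sqrt A\,\varepsilon_j$, with $C$ independent of $C_0$. Taking $C_0\ge C$ completes the induction.

*Step 3: regret.* Apart from padding, the opening round costs at most

$$2b_j\sum_k\Delta_k/d_k\le2b_j\sum_k(2+X_k/\varepsilon_{j+1}).$$

By (11) with $k'=\hat a$ and Hölder's inequality, the arms retained after round $l$ have total gap at most $(s_l+1)(3\Delta_{\hat a}+2Y_l)$. The later rounds and all the padding therefore cost at most $CKn(\Delta_{\hat a}+Y)$.

By (8) and (10), the regret of phase $j$ has $q$-norm at most $CAKb_jq$. By (3), the regret of the final batch has $q$-norm at most $TA\varepsilon_1q\le4AB_Mq$. Stopping at time $T$ only reduces these costs, so $\|R\|_q\le CAB_Mq$. Markov's inequality with $q=x/(eCAB_M)$ proves the tail bound.

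If period $T$ lies in the final batch, we have already bounded the moments of $T\Delta_{\hat a}$. Otherwise it lies in a deterministic phase $j$, and summing phase lengths gives $T\le CB_M/\varepsilon_{j+1}$. Then (8) gives the same moment bound. □

We now turn to the lower bounds. Let $\mathbb P_0$ be the Gaussian law with all means zero. Let $\mathbb P_k$ be the law in which arm $k$ alone has mean $\Delta\in(0,1]$. Write $N_k(t)$ for the number of pulls of arm $k$ by time $t$, and set $t_j=0$ for $j\le0$. We treat two cases together:

- **(a)** $H=L$, $\kappa_i=\lambda_i$, $\eta\in(0,1)$ and $\theta_0=\eta/4$.
- **(b)** $H=2$, $(\kappa_1,\kappa_2)=(\lambda,1)$, $\eta=0$ and $\theta_0=1$.

Set $\kappa_{H+1}=\kappa_H=1$. In both cases, for $i\le H$ and $\theta\le\theta_0$,

$$\sum_{l\le H}\kappa_l^{-\eta/10}\le C,\qquad e^{\theta\kappa_{i+1}}\le e\,\kappa_i^{\eta/4}.\tag{12}$$

In case (a), the constants in (12) and in Lemmas 3 and 4 may depend on $\eta$.

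**Lemma 3 (The good arm stays hidden).** *Fix $1\le j\le M$ and $\theta\in(0,\theta_0]$. Let $\tau_1,\dots,\tau_H\ge0$ satisfy $\Delta^2\tau_i\le\theta^3K\kappa_i^{1-\eta/2}$. Put $G=\{t_{j-i}\le\tau_i\text{ for all }i\le H\}$ and $\Lambda_k=d\mathbb P_k/d\mathbb P_0$ on $\mathcal F_{j-1}$. For every $J\subseteq[K]$ with $|J|\ge K/3$,*

$$\mathbb P_0\Big(G,\ \frac1{|J|}\sum_{k\in J}\Lambda_k<\frac12\Big)\le C\theta.$$

**Proof of Lemma 3.** We use a truncated second moment. Put $u_i=\theta\kappa_i/\Delta^2$. Let $\widetilde{\mathbb P}_k$ shift only the first $\lfloor u_1\rfloor$ rewards of arm $k$, and let $\widetilde\Lambda_k$ be its likelihood ratio on $\mathcal F_{j-1}$. Then $\widetilde\Lambda_k=\Lambda_k$ unless $N_k(t_{j-1})>u_1$.

For $k\ne k'$, the product $\widetilde\Lambda_k\widetilde\Lambda_{k'}$ is also a likelihood ratio. The $\widetilde\Lambda_k$ are therefore uncorrelated under $\mathbb P_0$, with mean one. Each has variance at most $e^{\theta\lambda}-1\le\theta(e^\lambda-1)\le\theta K$. By Chebyshev's inequality, their average over $J$ is below $3/4$ with probability at most $48\theta$.

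It remains to control the truncation. For $i<H$, let

$$E_{k,i}=\{N_k(t_{j-i})>u_i,\ N_k(t_{j-i-1})\le u_{i+1},\ t_{j-i}\le\tau_i\}.$$

Let $E_{k,H}$ be the event that arm $k$ is pulled more than $u_H$ times by time $\tau_H$. These $H$ events cover $G\cap\{N_k(t_{j-1})>u_1\}$.

For $i<H$, the event $E_{k,i}$ is decided before batch $j-i$ is observed, and on it at most $u_{i+1}$ rewards of arm $k$ have been seen by then. The event $E_{k,H}$ depends on arm $k$ only through its first $\lfloor u_H\rfloor$ rewards, so we may leave the others unshifted. Since $u_{H+1}=u_H$, Lemma 2 gives

$$\widetilde{\mathbb P}_k(E_{k,i})^2\le e^{\theta\kappa_{i+1}}\,\mathbb P_0(E_{k,i})\qquad(i\le H).$$

For fixed $i$, at most $\tau_i/u_i\le K\theta^2\kappa_i^{-\eta/2}$ of the events $E_{k,i}$ occur together. Jensen's inequality and (12) yield

$$\frac1{|J|}\sum_{k\in J}\sum_{i\le H}\widetilde{\mathbb P}_k(E_{k,i})\le\sum_{i\le H}\sqrt{3e}\,\theta\kappa_i^{-\eta/8}\le C\theta.$$

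The average over $J$ of $\widetilde\Lambda_k\mathbb 1\{G,\,N_k(t_{j-1})>u_1\}$ thus has $\mathbb P_0$-mean at most $C\theta$. It exceeds $1/4$ with probability at most $4C\theta$. Combining the two estimates proves the lemma. □

For $b>0$, define

$$\rho_j(b)=\min\prod_{l=1}^m\big(\kappa_{i_l}^{1-\eta}/b\big)^{2^{-l}},$$

where the minimum is over sequences in $\{1,\dots,H\}$ with sum at most $j-1$. The empty sequence gives $\rho_j\le1$. Prepending an entry $i\le H\wedge(j-1)$ gives

$$\rho_j^2\le\kappa_i^{1-\eta}\rho_{j-i}/b.\tag{13}$$

**Lemma 4 (Batch lengths).** *There is a constant $D\ge1$ with the following property. If $\sup_{\mu\in\Gamma}\mathbb E[R]\le Kb$, then for all $1\le j\le M$ and $w\in(0,1]$,*

$$\mathbb P_0\big(t_j>Dw^{-5}Kb/\rho_j(b)\big)\le w.$$

**Proof of Lemma 4.** We use strong induction on $j$. By (12), choose $c_0>0$ so that the weights $\omega_i=c_0\kappa_i^{-\eta/10}$ sum to at most $1/4$. Set $\tau_i=D(w\omega_i)^{-5}Kb/\rho_{j-i}$ for $i<j$, and $\tau_i=0$ otherwise. The induction hypothesis gives $\mathbb P_0(G^c)\le w/4$. For $j=1$, the event $G$ is certain.

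Take $\theta=c_1w\le\theta_0$, with $c_1$ small enough that the bound in Lemma 3 is at most $w/8$. Take

$$\Delta=c_2D^{-1/2}w^4\rho_j,\qquad c_2^2=c_0^5c_1^3\le1.$$

By (13), the hypothesis of Lemma 3 holds.

Suppose the event $E$ in the statement has probability greater than $w$. Split the arms into two sets of size at least $K/3$ each. With $\mathbb P_0$-probability at least $w/2$, the event $E$ occurs and the average of $\Lambda_k$ over each set is at least $1/2$.

Let $\hat k$ be the arm pulled most often by time $t_j$. Both $E$ and $\hat k$ are $\mathcal F_{j-1}$-measurable. One of the two sets avoids $\hat k$, so $K^{-1}\sum_{k\ne\hat k}\Lambda_k\ge1/6$ on the event just described. Under $\mathbb P_k$, we have $R\ge\Delta t_j/2$ whenever $\hat k\ne k$. Therefore

$$Kb\ge\frac1K\sum_k\mathbb E_k[R]\ge\frac\Delta2\cdot\frac{DKb}{w^5\rho_j}\cdot\frac w{12}=\frac{c_2\sqrt D}{24}\,Kb.$$

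This is a contradiction for $D>(24/c_2)^2$. □

**Proof of Theorem 2.** Apply Lemma 4 with $j=M$ and $w=1/2$. Since $t_M=T$,

$$T\rho_M(b)\le32DKb.\tag{14}$$

In case (a), this says that some schedule satisfies

$$\frac TK\prod_l\lambda_{i_l}^{(1-\eta)2^{-l}}\le32D\,b^{2-2^{-m}}.$$

Hence $B_M^{(\eta)}\le32DKb$, which proves (i).

For (ii), use case (b). The assumption on $T$ implies $\bar b\ge\lambda^{2^{M-1}}$. In $\rho_j(\bar b)$, the sequence of $j-1$ ones has value $(\lambda/\bar b)^{1-2^{1-j}}$. Every other sequence has at most $j-2$ entries, and so has value at least $\bar b^{-(1-2^{2-j})}$. This is no smaller, because $\bar b^{2^{1-j}}\ge\lambda$. Thus

$$\bar b/\rho_j(\bar b)=n_j\qquad(1\le j\le M).\tag{15}$$

If $b\ge\bar b$, there is nothing to prove. Otherwise $\rho_M(b)\ge\rho_M(\bar b)=\bar B/T$, and (14) gives $Kb\ge\bar B/(32D)$. □

**Proof of Corollary 1.** If a schedule has value $z\sqrt{KT}$ in (2), then

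$$(2-2^{-m})\ln z=2^{-m-1}\ln(T/K)+(1-\eta)\sum_j2^{-j}\ln\lambda_{i_j}.\tag{16}$$

For sufficiency, take $\eta=0$, $m=\lceil\log_2\ln(T/K)\rceil$ and

$$i_j=1+\#\{i\in\{2,\dots,L\}:2^j\le L\lambda_i\}.$$

The sum of this schedule is at most $M_*+L\log_2L+1$. If $i_j=i<L$, then $2^j>L\lambda_{i+1}\ge L\ln\lambda_i$. The indices $j$ with this value of $i_j$ therefore contribute at most $2/L$ to (16). Those with $i_j=L$ contribute zero. Hence $z\le e^{5/2}<13$.

For necessity, apply Theorem 2 with $\eta=1/2$. By (16), some schedule satisfies

$$2^{-m}\ln(T/K)+\sum_j2^{-j}\ln\lambda_{i_j}\le C',$$

where $C'\ge1$ depends only on $\alpha$. In particular, $m\ge\log_2\ln(T/K)-\log_2C'$.

Fix $2\le i<L$. Every positive integer $j<\log_2(\lambda_i/C')$ is at most $m$, since $\lambda_i\le\ln(T/K)$. Such a $j$ has $i_j\ge i$, since otherwise $2^{-j}\ln\lambda_{i_j}\ge2^{-j}\lambda_i>C'$. Consequently,

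$$M-1\ge m+\sum_{i=2}^L\#\{j:i_j\ge i\}\ge M_*-C_\alpha L.\qquad\square$$

**Proof of Theorem 3.** Constants may depend on $\bar\sigma$. If $r<2$, then (5) gives $\psi(x)\le\lambda r^2x/\bar B\le16x/\bar B$, and Theorem 1 applies.

Assume $r\ge2$, so that $n_{j+1}\ge4n_j$ for $j<M$. Put $\delta_j=\sqrt{\lambda/n_j}=\bar b/n_{j+1}$, so that $\delta_0=1$ and $\delta_{M-1}=\bar B/T$. Clipping ensures $\bar b\le N_k\le n_j$ in batch $j$. We may imagine that all batches are completed, while charging regret only for the first $T$ pulls.

Fix $u\ge1$ and put $\Delta^\circ=48\lambda u^2/\bar b$. We claim that

$$\mathbb P\big(R>C\bar Bu^{3/2}+4T\Delta^\circ\big)\le\exp(C\lambda-c\lambda u^2).\tag{17}$$

Since $T\Delta^\circ=48\bar Bu^2/r^2$, the theorem follows by taking $u^2$ to be a small constant multiple of $\psi(x)/\lambda$. In proving (17) we may assume $\lambda u^2\le\bar b$, as otherwise $\Delta^\circ>1$.

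*Step 1: a nearly optimal arm survives.* In batch $j$, let $\xi_k=y_k-\mu_k$ and $W_j=\max_{k\in S}(|\xi_k|-\beta/N_k)_+$. The maximizer of $y_k-\beta/N_k$ always survives. If the best arm of $S$ is removed, the mean of this maximizer is within $2W_j$ of its mean. The smallest gap in $S$ is therefore always at most $2\sum_jW_j$.

Since $\beta\le N_k\le n_j$, Lemma 1 gives, for $w\ge0$,

$$\mathbb P(W_j>w\mid\mathcal F_{j-1})\le2K\exp\Big(-\frac{\beta^2/n_j+\beta w}{2\bar\sigma^2}\Big).$$

Integrating and multiplying over batches,

$$\mathbb E\exp\Big(\frac\beta{4\bar\sigma^2}\sum_jW_j\Big)\le\prod_j\big(1+2Ke^{-\beta^2/(2\bar\sigma^2n_j)}\big)\le e^{C\lambda}.$$

The last inequality uses $K\le e^\lambda$ and $\beta^2/n_j\ge c\lambda4^{M-j}$. Outside an event of the probability allowed in (17), the best arm $k^\circ$ of $S$ thus has gap at most $\Delta^\circ$ in every batch.

*Step 2: sample sizes.* Call a batch *good* if $|\xi_k|\le u\sqrt{\lambda/N_k}$ for all $k\in S$. By Lemma 1, this fails with probability at most $2Ke^{-c\lambda u^2}$. After a good batch $j$, we have $Z_k\le\Delta_k/\delta_j+2u$. Hence, in batch $j+1$,

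$$N_k\ge\frac{\bar b}{\Delta_k+2u\delta_j}.\tag{18}$$

This also holds for $j=0$.

Arms with gap at most $4\Delta^\circ\vee u\delta_{M-1}$ cost at most $4T\Delta^\circ+u\bar B$ in total. For any other arm $k$, write $\Delta=\Delta_k$, and let $p\ge1$ be the first index with $u\delta_p\le\Delta$. Then $p\le M-1$ and $\Delta\le u\delta_{p-1}$.

Assume that batches $p-1,p,p+1$ are good for each such arm, whenever these indices lie in $\{1,\dots,M-1\}$. This involves at most $3K$ deterministic indices, so the failure probability is again allowed by (17).

*Step 3: the cost of arm $k$.* Its pulls in the first $p$ batches cost at most $3\Delta n_p\le3u\bar b$. Suppose it is still in $S$ in batch $p$. By (18), $N_k\wedge N_{k^\circ}\ge n_p/(3u)$ in that batch. Since $\mu_{k^\circ}-\mu_k\ge3\Delta/4$,

$$(y_{k^\circ}-y_k)\sqrt{(N_k\wedge N_{k^\circ})/\lambda}\ \ge\ \frac{\Delta}{3\sqrt u\,\delta_p}-2u.\tag{19}$$

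Suppose first that $p=M-1$. If $k$ is chosen for the final batch, the left side of (19) is nonpositive. That batch then costs at most $T\Delta\le6u^{3/2}\bar B$.

Suppose instead that $p<M-1$. The updated score satisfies $\Delta\le9u^{3/2}\delta_pZ_k$. This follows from (19) and $Z_k\ge1$, unless the score is clipped from above, in which case $\delta_pZ_k=1$. The pulls of $k$ in batch $p+1$ therefore cost at most $2\Delta\bar b/(\delta_pZ_k)\le18u^{3/2}\bar b$.

In that batch, (18) gives $N_k,N_{k^\circ}\ge\bar b/(3\Delta)$. Since $\Delta>4\Delta^\circ$, both sampling errors are at most $\Delta/8$, and so are both radii $\beta/N$. Arm $k$ is therefore removed, and it does not have the largest sample mean.

Summing over arms, and counting the final batch once, proves (17). □

**Proof of Theorem 4.** Constants may depend on $\alpha$.

For (6), put $y=(x+4\alpha\bar b)/T\le(1+2\alpha)x/T\le1/2$. Give arm $1$ mean zero and all other arms mean $-y$. Some $k\ne1$ has $\mathbb E[N_k(T)]\le2\alpha\bar b/y$, so the event $\{N_k(T)\le4\alpha\bar b/y\}$ has probability at least $1/2$. Now raise $\mu_k$ to $y$. On this event $R\ge x$, and by Lemma 2 its probability is at least $\frac14e^{-16\alpha\bar by}$. Since $x\bar B/(KT)\ge1$, this proves (6).

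For (7), set

$$\ell=\lambda(x/\bar B)^{4/3},\qquad z=\sqrt{\ell/n_{M-2}},\qquad y=2x/T.$$

The assumptions give $1\le\ell\le r^8$. From (5) and the recursion for $n_j$,

$$z^2n_{M-3}\le1,\qquad y^2\bar b/z=4\ell,\qquad y,z\le1.\tag{20}$$

*Step 1: choose a decoy.* Apply Lemma 4 in case (b) with $b=\alpha\bar b$. By (15) and $\rho_j(\alpha\bar b)\ge\rho_j(\bar b)/\alpha$, there is a constant $A$ such that $\mathbb P_0(t_j>AKn_j)\le1/8$ for every $j\ge0$.

With $\mathbb P_0$-probability at least $3/4$, the bound $t_j\le AKn_j$ holds for both $j=M-3$ and $j=M-2$. At least two thirds of the arms then have $N_k(t_j)\le6An_j$ for both indices. By averaging, some arm $k_0$ has $\mathbb P_0(E_0)\ge1/2$, where

$$E_0=\{N_{k_0}(t_j)\le6An_j\ \text{ for }j=M-3,\,M-2\}\in\mathcal F_{M-3}.$$

Let $\mathbb Q$ give arm $k_0$ mean $z$ and all other arms mean zero. Lemma 2 and (20) give $\mathbb Q(E_0)\ge\frac14e^{-6A}=:2p_0$.

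*Step 2: find a neglected arm.* The regret bound under $\mathbb Q$ gives an arm $k_1\ne k_0$ with $\mathbb E_{\mathbb Q}[N_{k_1}(T)]\le2\alpha\bar b/z$. By Markov's inequality, the event

$$E_1=E_0\cap\{N_{k_1}(t_{M-1})\le2\alpha\bar b/(p_0z)\}$$

has $\mathbb Q(E_1)\ge p_0$. It belongs to $\mathcal F_{M-2}$, because batch $M-1$ is chosen before it is observed.

*Step 3: withdraw the decoy.* Let $\mathbb H$ follow $\mathbb Q$ for the first $M-2$ batches and give every arm mean zero afterwards. Then $\mathbb H(E_1)\ge p_0$. Split $E_1$ according to whether $N_{k_1}(T)\ge T/2$. Both parts belong to $\mathcal F_{M-1}$, and one of them, $E_2$, has $\mathbb H(E_2)\ge p_0/2$.

Let $\mathbb P'$ give every arm except $k_1$ mean zero. Give $k_1$ mean $-y$ if $N_{k_1}(T)\ge T/2$ on $E_2$, and mean $y$ otherwise. This instance lies in $\Gamma$, and its regret on $E_2$ is at least $yT/2=x$.

On $E_2$, the squared differences between the means under $\mathbb H$ and $\mathbb P'$, summed over the first $M-1$ batches, are at most

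$$6An_{M-2}z^2+\frac{2\alpha\bar b}{p_0z}\,y^2=\Big(6A+\frac{8\alpha}{p_0}\Big)\ell.$$

Lemma 2 gives $\mathbb P'(E_2)\ge(p_0/2)^2e^{-C\ell}$. Since $\ell\ge1$, this proves (7). □
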